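# Stochastic Mirror Descent without Separability: Rates Governed by the Relative Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanzely and Richtárik proved that randomized coordinate descent converges linearly on relatively smooth, relatively strongly convex problems. Their theorem needs a separable reference function and a box constraint, and it charges every coordinate for its own worst-case curvature. We remove both separability assumptions and replace the coordinate constants by the *relative trace* $\tau$ of the Hessian, which is at most their sum and can be $n$ times smaller. Our method, Relative Random Direction Descent (relRDD), uses directional derivatives. For the standard reference functions, including matrix entropies, and for any convex constraint, it halves the error with $O(\tau/\mu+n\log n)$ derivatives. For an arbitrary $C^2$ reference function with positive definite Hessian it needs $O(\sqrt{n\log n}\,\tau/\mu)$.

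## 1 Introduction

We study the problem
$$\min f(x)\quad\text{subject to}\quad x\in Q,$$
where $Q\subseteq\mathbb R^n$ is closed and convex, $f$ is convex and $n$ is large. Cost is measured in *queries*. A query returns one number $\langle\nabla f(x),v\rangle$, so a partial derivative costs one query and a gradient costs $n$.

### 1.1 Relative smoothness

A convex reference function $h$ defines the Bregman distance $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. If $\mu D_h\le D_f\le LD_h$, then $f$ is called $L$-smooth and $\mu$-strongly convex relative to $h$ [3, 4, 17]. Relative gradient descent (relGD) then halves the error with $O(L/\mu)$ gradients, that is, with $O(nL/\mu)$ queries.

### 1.2 Randomness and separability

Suppose that $h(x)=\sum_ih_i(x_i)$, that $Q$ is a box, and that $\partial_{ii}f\le L_ih_i''$. The main theorem on relative randomized coordinate descent (relRCD) [12, Theorem 4.6] lowers the cost to $O(n\max_iL_i/\mu)$. Non-uniform sampling gives $O(\sum_iL_i/\mu)$ [13, Appendix A].

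That theorem covers neither a simplex constraint nor a matrix entropy. Even when it applies, it may give no speedup, because each $L_i$ is a supremum over a different part of $Q$. In the Poisson inverse problem with a positive matrix, every $L_i$ equals $L$.

### 1.3 Contributions

We work with a bound
$$\tau\ \ge\ \sup_x\operatorname{tr}\big(\nabla^2h(x)^{-1}\nabla^2f(x)\big).$$
The best constants satisfy $L\le\tau\le nL$. In the separable case $\tau\le\sum_iL_i$, since the supremum is now taken outside the sum. All our steps have the form
$$\boxed{x_{k+1}=\operatorname{argmin}_x\{\langle g_k,x\rangle+D_\phi(x,x_k)\}}$$
where $\phi$ is a self-concordant surrogate of $h$, and $g_k$ is a random vector whose sign is set by one query.

| Method | $h$ | $Q$ | Queries per halving |
|---|---|---|---|
| relGD [17] | any | any | $nL/\mu$ |
| relRCD [12] | separable | box | $n\max_iL_i/\mu$ |
| non-uniform sampling [13] | separable | box | $\sum_iL_i/\mu$ |
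| relRDD, Theorem 4.3 | any | any | $\sqrt{n\log n}\,\tau/\mu$ |
| relRDD, Theorem 5.3 | $O(n)$-regular | any | $\tau/\mu+n\log n$ |

**Regular reference functions.** This class contains quadratics, the Burg, Shannon and von Neumann entropies, the log-determinant and quartic polynomial kernels. It includes every reference function used in the examples of [12]. Up to the additive $n\log n$, our bound is never worse than the first three rows. On the Poisson problem it is better by a factor of up to $n$ (Section 6).

**Arbitrary reference functions.** With no control on how $\nabla^2h$ varies, we lose a factor $\sqrt{n\log n}$. The bound still beats relGD when $\tau\ll L\sqrt{n/\log n}$.

Both theorems also cover $\mu=0$.

**Scope.** The gains are in queries. The directions are not coordinate directions, and computations that involve only $h$ and $Q$ are not counted. We assume that $f$ and $h$ are $C^2$, and that $\tau$, $\mu$ and a bound on the initial distance are known. For a separable $h$ that is not regular, the bound of [12] can remain better than ours.

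### 1.4 Related work on relatively smooth optimization

Bregman coordinate methods were developed further in [10, 13], and [6] allows a non-separable reference function. These works use one smoothness constant per coordinate or block. The dependence on $L$ cannot be accelerated in general [8], even for the entropy on the simplex [2]. Cutting-plane methods need about $n^2$ queries per halving, so all the bounds above matter below that level. We know of no earlier rate in terms of a relative trace for non-quadratic $h$.

### 1.5 Random directions and barriers

Euclidean random direction methods are analyzed in [19], and bounds involving the ordinary Hessian trace appear in [21, 22, 23]. Sampling from a Dikin ellipsoid and then taking a mirror step is an idea of Abernethy, Hazan and Rakhlin [1].

Strong self-concordance, the $\sqrt n$ bound it gives on the gradient of $\log\det\nabla^2\phi$, and its link to third moments of log-concave measures are due to Laddha, Lee and Vempala [15]. Log-Laplace transforms were used as barriers and regularizers in [5, 11, 18]. Lemma 4.2 works with the moment measure [7] of $h^*$.

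## 2 Relative Trace and Strong Self-Concordance

### 2.1 Relative trace

Let $\Omega=\operatorname{int}Q\neq\emptyset$. The functions $f$ and $h$ are convex and $C^2$ on $\Omega$, with $\nabla^2h\succ0$. They are extended to $Q$ by lower semicontinuity. We assume that $f$ has a minimizer $x_*\in Q$ with $h(x_*)<\infty$, and write $f_*=f(x_*)$.

**Assumption 2.1.** There are $\mu\ge0$ and $\tau>0$ such that, on $\Omega$,
$$\nabla^2f\succeq\mu\nabla^2h,\qquad\operatorname{tr}\big((\nabla^2h)^{-1}\nabla^2f\big)\le\tau .$$

This assumption is in force throughout. For $x\in\Omega$ and $z\in\Omega\cup\{x_*\}$ it gives
$$\mu D_h(z,x)\le D_f(z,x)\le\tau D_h(z,x).\tag{1}$$
Restricting $f$ and $h$ to an affine subspace does not increase the trace. Equality constraints are therefore handled by working in the affine hull of $Q$.

**Proposition 2.2.** Suppose that $f$ and $h=\sum_ih_i$ satisfy the hypotheses of [12, Theorem 4.6], with expected separable overapproximation (ESO) parameters $v_i$ and strong convexity parameters $w_i>0$. Then Assumption 2.1 holds for the reference function $\sum_iw_ih_i$, with $\mu=1$ and $\tau=\sum_iv_i/w_i$.

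*Proof.* Apply the ESO inequality to a displacement along the $i$-th axis. The sampling probability cancels, leaving $\partial_{ii}f\le v_ih_i''$. Divide by $w_ih_i''$ and sum over $i$. ∎

For comparison, the guarantee of [12] is of order $n\max_iv_i/w_i$ queries per halving, whatever the minibatch size.

### 2.2 Strong self-concordance

**Definition 2.3** (after [15]). Let $\phi$ be convex and $C^3$ on $\Omega$, tend to $+\infty$ at $\partial\Omega$, and have Hessian $H$. It is *strongly self-concordant* (SSC) if for all $x$ and $v$
$$DH(x)[v]=H^{1/2}MH^{1/2}\quad\text{for a symmetric }M\text{ with }\|M\|_F\le2\|H^{1/2}v\|.$$
It is *nondegenerate* if $H\succ0$.

Fix $r=1/100$. Let $\zeta$ be a standard Gaussian vector and put $\xi=\zeta/\max\{\sqrt n,\|\zeta\|\}$. For a nondegenerate SSC function $\phi$ and $\|z\|<1$, define the mirror step
$$T_x(z)=\nabla\phi^*\big(\nabla\phi(x)+H(x)^{1/2}z\big)\in\Omega .$$
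The next lemma says that a random mirror step is close to a random linear step in every fixed direction. It is proved in Appendix A.

**Lemma 2.4.** Choose coordinates in which $H(x)=I$. Let $A(\zeta)=T_x(r\xi)-x$ and $\bar A=\mathbf EA$.

1. We have $\|A\|\le2r$ and $D_\phi(x,x+A)\le r^2$. The map $A$ is $1.1r/\sqrt n$-Lipschitz. Within distance $2r$ of $x$ we have $H\preceq1.1I$.
2. We have $\|\bar A\|\le2r^2/\sqrt n$, and $\mathbf E|\langle e,A-r\xi\rangle|\le5r^2/\sqrt n$ for every unit vector $e$.
3. The number $a=\sqrt n\,\mathbf E|\xi_1|$ lies in $[0.46,1]$.

## 3 Relative Random Direction Descent

### 3.1 Expected overapproximation

**Definition 3.1.** Let $\bar\tau\ge2\tau$ and $\nu\ge n$. A *$(\bar\tau,\nu)$-surrogate* assigns to each $t>0$ two functions on $\Omega$: a differentiable, strictly convex $\psi$ that tends to $+\infty$ at $\partial\Omega$, and a nondegenerate SSC function $\phi$. For all $x,u\in\Omega$, $z\in Q$ and $\theta\in(0,1)$ they must satisfy
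$$\psi(\theta x+(1-\theta)z)-\psi(x)\le t(1-\theta)\big(h(z)-h(x)\big)+\nu\log(1/\theta),\tag{S1}$$
$$D_\phi(u,x)\le2D_\psi(u,x)+\nu,\tag{S2}$$
$$\mathbf E\,D_f(T_x(r\xi),x)\le\frac{\bar\tau}{t}\cdot\frac{r^2}{n}.\tag{S3}$$

Condition (S3) takes the place of the ESO inequality. Sections 4 and 5 construct surrogates from $h$ and $Q$ alone.

### 3.2 Algorithm

> **Algorithm 1: relRDD, one stage**
>
> **Input:** $\bar x\in\Omega$, numbers $R,\delta>0$, and a $(\bar\tau,\nu)$-surrogate.
>
> 1. Set $\lambda=\delta/3$, $t=\bar\tau/\lambda$, $\sigma=\lambda/\sqrt n$, $K=4tR+20\nu\log(2\nu)$ and $\gamma=1/(1000K)$. Take the pair $\psi,\phi$ assigned to $t$.
> 2. Set $y=\nabla h(\bar x)-\nabla f(\bar x)/(2\tau)$ and $x_0=\operatorname{argmin}_x\{\psi(x)-t\langle y,x\rangle\}$.
> 3. For $k=0,1,\dots$:
>    - Draw independent standard Gaussian vectors $\zeta,\zeta'$. With $H=\nabla^2\phi(x_k)$, query $s=\langle\nabla f(x_k),H^{-1/2}\zeta\rangle$ and $s'=\langle\nabla f(x_k),H^{-1/2}\zeta'\rangle$.
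>    - With probability $\min\{1,|s'|/\sigma\}$, set $x_{k+1}=T_{x_k}(-r\operatorname{sign}(s)\,\xi)$. Otherwise set $x_{k+1}=x_k$.
>    - If $|s'|\le\sigma$, then with probability $\gamma$ stop and **return** $\hat x=x_k$.

Using only the sign of $s$ keeps the step inside the Dikin ellipsoid. By rotation invariance, the mean dual step is still parallel to $-\nabla f(x_k)$. The effective stepsize then varies with the slope, and the stopping rule selects an iterate in proportion to it.

### 3.3 Key lemmas

**Lemma 3.2** (Starting point). The point $x_0$ exists. With $D=D_h(x_*,\bar x)$, for every $\theta\in(0,1)$,
$$f(x_0)-f_*\le\lambda(tD+\nu),\qquad D_\psi(\theta x_0+(1-\theta)x_*,\,x_0)\le tD+\nu\log(1/\theta).$$

*Proof.* Let $m(x)=f(\bar x)+\langle\nabla f(\bar x),x-\bar x\rangle+2\tau D_h(x,\bar x)$. By (1),
$$f+\tau D_h(\cdot,\bar x)\le m\le f+2\tau D_h(\cdot,\bar x).$$
The function $m/(2\tau)$ differs from $h-\langle y,\cdot\rangle$ by a constant. Hence, by (S1), $\tilde\psi=\psi-t\langle y,\cdot\rangle$ satisfies
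$$\tilde\psi(\theta x+(1-\theta)z)-\tilde\psi(x)\le\frac{t(1-\theta)}{2\tau}\big(m(z)-m(x)\big)+\nu\log\frac1\theta.\tag{2}$$
Along any ray in $\Omega$ starting at $\bar x$ we have $m\to\infty$. So (2), with $z=\bar x$ and $\theta=1/2$, shows that $\tilde\psi$ eventually increases on that ray. The closed convex function $\tilde\psi$ thus has no direction of recession, and it attains its minimum.

Now take $x=x_0$ and $z=x_*$. The left side of (2) becomes $D_\psi(\theta x_0+(1-\theta)x_*,x_0)\ge0$. Since $m(x_*)-m(x_0)\le2\tau D$, the second claim follows. Dividing (2) by $1-\theta$ and letting $\theta\to1$ gives
$$f(x_0)\le m(x_0)\le m(x_*)+2\tau\nu/t\le f_*+2\tau(D+\nu/t).$$
Finally, $2\tau/t\le\lambda$. ∎

**Lemma 3.3** (Iteration decrease). Let $x\in\Omega$ and suppose that $\rho=\|H(x)^{-1/2}\nabla f(x)\|/\sigma>0$. Let $x_+=T_x(-r\operatorname{sign}(s)\xi)$. Then for all $u\in\Omega$,
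$$\mathbf ED_\phi(u,x_+)\le D_\phi(u,x)-\frac{ra}{\rho\lambda}\langle\nabla f(x),x-u\rangle+r^2,\tag{3}$$
$$\mathbf Ef(x_+)\le f(x)+\frac\lambda n\Big(-\frac{r\rho}4+2r^2\Big).\tag{4}$$

*Proof.* Take $H(x)=I$ and write $g=\nabla f(x)$, so that $\sqrt n\|g\|=\rho\lambda$. The dual step $z=-r\operatorname{sign}(s)\xi$ has mean $-rag/(\sqrt n\|g\|)$. Inequality (3) follows from Lemma 2.4(1) and the three point identity
$$D_\phi(u,x_+)=D_\phi(u,x)+\langle z,x-u\rangle+D_\phi(x,x_+).$$

For (4), write
$$f(x_+)-f(x)=\langle g,z\rangle+\langle g,x_+-x-z\rangle+D_f(x_+,x).$$
The vector $z$ is distributed as $r\xi$ conditioned on a half-space of probability $1/2$. This conditioning at most doubles the mean of a nonnegative function. So Lemma 2.4(2) and (S3) give
$$\mathbf Ef(x_+)-f(x)\le-\frac{(a-10r)\,r\|g\|}{\sqrt n}+\frac{2\lambda r^2}n.$$
It remains to note that $a-10r\ge1/4$. ∎

**Lemma 3.4** (One stage). Let $\bar x$ be possibly random, with $\mathbf ED_h(x_*,\bar x)\le R$. Then Algorithm 1 makes $O(\bar\tau R/\delta+\nu\log2\nu)$ queries in expectation, and
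$$\mathbf E\big[f(\hat x)-f_*+\mu D_h(x_*,\hat x)\big]\le\delta .$$

*Proof.* Condition on $\bar x$. Define
$$w_k=\frac{f(x_k)-f_*}{\lambda},\qquad G_k=\frac{\langle\nabla f(x_k),x_k-x_*\rangle}{\lambda}\ \ge\ w_k\ \ge\ 0.$$
Let $\theta=r/(1+w_0)$ and $u=\theta x_0+(1-\theta)x_*\in\Omega$. We use the potential
$$\Psi_k=D_\phi(u,x_k)+n\log(1+w_k)\ge0 .$$

*Initial value.* Lemma 3.2 gives $1+w_0\le2\nu+tD$, so $\log(1+w_0)\le\log2\nu+tD/(2\nu)$. By (S2) and Lemma 3.2,
$$\Psi_0\le2tD+3\nu\log(1+w_0)+11\nu\le4tD+20\nu\log2\nu.\tag{5}$$

*One iteration.* Condition on the past and drop the index $k$. Let $\rho$ be as in Lemma 3.3 and put $\chi=\min\{1,1/\rho\}$. For a standard normal $\omega$, the probability of moving is $p=\mathbf E\min\{1,\rho|\omega|\}$, and the probability that $|s'|\le\sigma$ is $p'=\mathbf P(\rho|\omega|\le1)$. Both $\mathbf E\min\{1,|\omega|\}$ and $\mathbf P(|\omega|\le1)$ exceed $1/2$, and the density of $|\omega|$ is decreasing and at most 1. Therefore
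$$\rho\chi/2\le p\le\rho\chi,\qquad\chi/2\le p'\le\chi.\tag{6}$$
We claim that
$$\mathbf E\Psi_+-\Psi\le-\frac r{10}\Big(\chi G+\frac12-\chi\Big).\tag{7}$$

If $\rho=0$, then nothing moves, $G=0$ and $\chi=1$, so (7) holds. Let $\rho>0$. Convexity gives $\langle\nabla f(x),x-x_0\rangle\ge-\lambda w_0$, and hence
$$\langle\nabla f(x),x-u\rangle/\lambda\ge(1-r)G-r.$$
Multiply (3) and (4) by $p$, and use (6) and the concavity of the logarithm. This gives
$$\mathbf E\Psi_+-\Psi\le-\frac r5\chi G-\frac{rp\rho}{4(1+w)}+4r^2 .$$
Since $G\ge w$, the right side is at most
$$-\frac r{10}\chi G+\frac r{10}\chi-r\Big[\frac{\chi(1+w)}{10}+\frac{p\rho}{4(1+w)}\Big]+4r^2 .$$
The bracket is at least $1/10$. For $\rho\le1$ its first term suffices. For $\rho>1$ it is at least $\frac{1+w}{10\rho}+\frac{\rho}{8(1+w)}\ge2/\sqrt{80}$. As $4r^2\le r/20$, we obtain (7).

*Summation.* Let $N$ be the index at which the method stops. The event $\{N\ge k\}$ is determined before iteration $k$. On this event, $N=k$ has conditional probability $\gamma p'_k$. So (6) gives $\mathbf E\sum_{k\le N}\chi_k\le2/\gamma$.

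Multiply (7) by $\mathbf 1_{\{N\ge k\}}$, sum over $k$, and use $\Psi\ge0$. Then average over $\bar x$, noting that $\mathbf E\Psi_0\le K$ by (5):
$$\mathbf E\sum_{k\le N}\Big(\chi_kG_k+\frac12\Big)\le1000K+\frac2\gamma=\frac3\gamma .$$
Thus $\mathbf E[N+1]\le6000K$, and the number of queries is $n+2(N+1)$. Moreover,
$$\mathbf EG_N=\gamma\,\mathbf E\sum_{k\le N}p'_kG_k\le3.$$
By (1), $\lambda G_N\ge f(\hat x)-f_*+\mu D_h(x_*,\hat x)$, and $3\lambda=\delta$. ∎

### 3.4 Strongly convex case: $\mu>0$

**Theorem 3.5.** Let $D_h(x_*,\bar x_0)\le R$. For $j\ge0$, let $\bar x_{j+1}$ be the output of Algorithm 1 on input $\bar x_j$, with $R_j=2^{-j}R$ and $\delta_j=\mu R_j/2$. Then for all $J\ge1$,
$$\mathbf E\big[f(\bar x_J)-f_*+\mu D_h(x_*,\bar x_J)\big]\le2^{-J}\mu R.\tag{8}$$
Each stage makes $O(\bar\tau/\mu+\nu\log2\nu)$ queries in expectation.

*Proof.* If $\mathbf ED_h(x_*,\bar x_j)\le R_j$, Lemma 3.4 gives the query bound and (8) for $J=j+1$. In particular $\mathbf ED_h(x_*,\bar x_{j+1})\le R_{j+1}$, so induction applies. ∎

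### 3.5 Non-strongly convex case: $\mu=0$

Taking $\delta=\epsilon$ in Lemma 3.4 gives the counterpart of [12, Theorem 4.7].

**Theorem 3.6.** If $D_h(x_*,\bar x)\le R$, one stage returns $\hat x$ with $\mathbf Ef(\hat x)-f_*\le\epsilon$. It makes $O(\bar\tau R/\epsilon+\nu\log2\nu)$ queries in expectation.

## 4 Short Stepsizes: Arbitrary Reference Functions

### 4.1 The log-Laplace surrogate

We use two known facts about an isotropic log-concave vector $Y$ in $\mathbb R^n$. For every symmetric matrix $M$,
$$\operatorname{Var}(Y^\top MY)\le8\|M\|_F^2.\tag{9}$$
This is Letwin's inequality [16, Theorem 1.2]; see also [14]. Apply it to $M=\mathbf E[\langle v,Y\rangle YY^\top]$. Since $\|M\|_F^2=\operatorname{Cov}(\langle v,Y\rangle,Y^\top MY)$, we get
$$\big\|\mathbf E[\langle v,Y\rangle YY^\top]\big\|_F\le\sqrt8\,\|v\|.\tag{10}$$

Eldan and Lehec [9, Theorem 1] bound the ratio $\mathbf E|||Y|||/\mathbf E|||\zeta|||$, for any norm, by $C\sqrt{\log n}$ times the best constant in (10). Hence, for every norm and by approximation for every seminorm,
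$$\mathbf E|||Y|||\le c_n\,\mathbf E|||\zeta|||,\qquad1\le c_n=O(\sqrt{\log2n}).\tag{11}$$

Let $h^*(y)=\sup_{x\in\Omega}\{\langle x,y\rangle-h(x)\}$, and define
$$\Lambda_h(x)=\log\int e^{\langle x,y\rangle-h^*(y)}\,dy .$$

**Lemma 4.1.** Let $h$ be convex and differentiable on $\Omega$, and suppose that $\operatorname{dom}h^*$ has interior points. Then $2\Lambda_h$ is a nondegenerate SSC function on $\Omega$. For $x\in\Omega$, $z\in Q$ and $\theta\in(0,1)$,
$$\Lambda_h(\theta x+(1-\theta)z)-\Lambda_h(x)\le(1-\theta)\big(h(z)-h(x)\big)+n\log(1/\theta).$$

*Proof.* For $x\in\Omega$ the integrand decays exponentially, so $\Lambda_h$ is finite and smooth there. For $x\notin\Omega$ the integrand is nondecreasing along a direction that separates $x$ from $\Omega$, so $\Lambda_h(x)=\infty$. Fatou's lemma then gives the blow-up at $\partial\Omega$.

The second and third derivatives of $\Lambda_h$ are the covariance and the third central moment of the log-concave density proportional to the integrand. So (10) says that $2\Lambda_h$ is SSC.

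Let $\ell(y)=h(x)+h^*(y)-\langle x,y\rangle$, so that $\Lambda_h(x)=h(x)+\log\int e^{-\ell}$. Fenchel's inequality at $z$ gives
$$\Lambda_h(\theta x+(1-\theta)z)\le(1-\theta)h(z)+\theta h(x)+\log\int e^{-\theta\ell}.$$
The convex function $\ell$ vanishes at $y_0=\nabla h(x)$, so $\ell(y_0+\theta(y-y_0))\le\theta\ell(y)$. A change of variables gives $\int e^{-\theta\ell}\le\theta^{-n}\int e^{-\ell}$. ∎

### 4.2 Key lemma

The Hessian of $\Lambda_h$ need not dominate that of $h$, so the trace bound does not transfer pointwise. We use instead that the relative trace is the *divergence* of $\nabla f\circ\nabla h^*$.

**Lemma 4.2.** Fix $x\in\Omega$ and let $\Sigma=\nabla^2\Lambda_h(x)$. Let $\kappa$ be the gauge of the convex set $\{v:x+v\in\Omega,\ D_f(x+v,x)\le\tau\}$. Then
$$\kappa(\Sigma^{-1/2}v)\le11\|v\|\ \text{ for all }v,\qquad\mathbf E\,\kappa(\Sigma^{-1/2}\zeta)\le16c_n .$$

*Proof.* The set $\nabla h(\Omega)\subseteq\operatorname{dom}h^*$ is open, so Lemma 4.1 applies.

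*Reduction.* Let $h_\eta=h+\eta(\|\cdot\|^2+e^{\Lambda_h})$ for $\eta>0$. This function blows up at $\partial\Omega$ and grows superlinearly, so $\nabla h_\eta:\Omega\to\mathbb R^n$ is a $C^1$ diffeomorphism. The trace bound $\tau$ also holds relative to $h_\eta$. As $\eta\downarrow0$ we have $h_\eta^*\uparrow h^*$, and $\nabla^2\Lambda_{h_\eta}(x)\to\Sigma$ by dominated convergence. Since $\kappa$ does not depend on $h$, we may assume that $\nabla h$ is onto $\mathbb R^n$.

Let $U(y)=h^*(y)-\langle x,y\rangle$, and let $Y$ have density proportional to $e^{-U}$. After a linear change of variables and the addition of a linear function to $h$, we have $\mathbf EY=0$ and $\Sigma=I$. For every bounded Lipschitz vector field $V$, integration by parts gives
$$\mathbf E\langle V(Y),\nabla U(Y)\rangle=\mathbf E\operatorname{div}V(Y).\tag{12}$$

*Using the trace.* Let $W(y)=\nabla f(\nabla h^*(y))-\nabla f(x)$. Then $\operatorname{div}W\le\tau$, and $0\le D_f(x+\nabla U,x)\le\langle W,\nabla U\rangle$. For every level $c$, integration against a compactly supported cutoff gives
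$$\int_{U<c}\langle W,\nabla U\rangle e^{-U}=\int(e^{-U}-e^{-c})_+\operatorname{div}W\le\tau\int e^{-U}.$$
Letting $c\to\infty$, we obtain $\mathbf ED_f(x+\nabla U(Y),x)\le\tau$. By convexity, $\kappa(v)\le1+D_f(x+v,x)/\tau$. Hence
$$\mathbf E\,\kappa(\nabla U(Y))\le2.\tag{13}$$

*First claim.* Let $e\neq0$ satisfy $\langle e,\cdot\rangle\le\kappa$. By (12), $\mathbf E\nabla U(Y)=0$, so (13) gives $\mathbf E|\langle e,\nabla U(Y)\rangle|\le4$. Apply (12) to $V(y)=\beta(\langle e,y\rangle/\|e\|)\,e$, where $\beta$ is truncation to $[-2,2]$. By Chebyshev's inequality, $\frac34\|e\|\le8$. The claim follows because $\kappa$ is the supremum of its linear minorants.

*Second claim.* Let $\bar\kappa=\mathbf E\kappa(\zeta)$ and $\kappa_\alpha(y)=\mathbf E\kappa(y+\alpha\zeta)$ for $\alpha>0$. Then $\langle\nabla\kappa_\alpha(y),\cdot\rangle\le\kappa$. Gaussian integration by parts, convexity and subadditivity give
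$$\alpha^2\Delta\kappa_\alpha(y)=\mathbf E\langle\nabla\kappa(y+\alpha\zeta),\alpha\zeta\rangle\ge\kappa_\alpha(y)-\kappa(y)\ge\alpha\bar\kappa-\kappa(y)-\kappa(-y).$$
Apply (12) to $V=\nabla\kappa_\alpha$. Then use (13), and (11) for the seminorm $\kappa(y)+\kappa(-y)$. This yields $2\alpha^2\ge(\alpha-2c_n)\bar\kappa$. Take $\alpha=4c_n$. ∎

### 4.3 Convergence rate

**Theorem 4.3** (Arbitrary reference functions). Under Assumption 2.1 alone, $\psi=\phi=2\Lambda_{th/2}$ is a $(5600\,c_n\sqrt n\,\tau,\ 2n)$-surrogate. Consequently:

- If $\mu>0$, relRDD attains (8) with $O\big(J\sqrt{n\log2n}\;\tau/\mu\big)$ expected queries.
- If $\mu=0$, it attains expected error $\epsilon$ with $O\big(\sqrt{n\log2n}\;\tau R/\epsilon+n\log2n\big)$ expected queries.

*Proof.* Lemma 4.1 gives (S1) and the SSC property, and (S2) is trivial.

For (S3), apply Lemma 4.2 to $th/2$, whose trace bound is $\tau'=2\tau/t$. Since $H(x)=2\Sigma$, in coordinates with $H(x)=I$ we have $\kappa\le11\|\cdot\|$ and $\mathbf E\kappa(\zeta)\le16c_n$. Let $A$ be as in Lemma 2.4. Then $\kappa(A)\le22r<1$, so convexity gives
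$$D_f(x+A,x)\le\tau'\kappa(A).$$

The Maurey–Pisier inequality [20, Theorem 2.2] states that, for Lipschitz $A$, convex $\kappa$ and an independent copy $\zeta'$ of $\zeta$,
$$\mathbf E\kappa(A-\bar A)\le\mathbf E\kappa\big(\tfrac\pi2DA(\zeta)\zeta'\big).$$
For a fixed matrix $B$, the vector $\|B\|\zeta$ is distributed as $B\zeta'$ plus an independent centered Gaussian. So $\mathbf E\kappa(B\zeta')\le\|B\|\,\mathbf E\kappa(\zeta)$ by Jensen's inequality. With Lemma 2.4 we obtain
$$\mathbf E\kappa(A)\le\frac{22r^2}{\sqrt n}+\frac\pi2\cdot\frac{1.1r}{\sqrt n}\cdot16c_n\le\frac{28c_nr}{\sqrt n}.$$
This is (S3) with $\bar\tau=56c_n\sqrt n\,\tau/r$. The rates follow from Theorems 3.5 and 3.6, using $\tau\ge n\mu$. ∎

## 5 Large Stepsizes: Regular Reference Functions

### 5.1 Regularity

The factor $\sqrt{n\log n}$ disappears when $h$ can be made SSC by *adding* convex terms of controlled size. In the next two statements $\nabla^2h$ may be singular.

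**Definition 5.1.** The function $h$ is *$\nu$-regular on $Q$* if there are convex $C^2$ functions $b$ and $q_t$, $t>0$, on $\Omega$ such that:

1. $b\to+\infty$ at $\partial\Omega$, and $b(\theta x+(1-\theta)z)\le b(x)+\nu\log(1/\theta)$ for $x\in\Omega$, $z\in Q$ and $\theta\in(0,1)$;
2. $D_{q_t}\le tD_h+\nu$ for every $t>0$;
3. $th+b+q_t$ is SSC for every $t>0$.

**Proposition 5.2.** The following functions are regular.

| $h$ | Domain | $\nu$ |
|---|---|---|
| a convex quadratic | $\mathbb R^d$ | $0$ |
| $0$ | any closed convex set with interior in $\mathbb R^d$ | $2d$ |
| $-\log\det X$ or $\operatorname{tr}(X\log X)$ | positive semidefinite $d\times d$ matrices | $2d^2$ |
| $\frac14\lVert x\rVert^4$ | $\mathbb R^d$ | $4d$ |

Moreover, let $h_j$ be $\nu_j$-regular on $Q_j$, let $A_j$ be affine maps and let $c_j>0$. If $\bigcap_jA_j^{-1}(\operatorname{int}Q_j)\neq\emptyset$, then $\sum_jc_j\,h_j\circ A_j$ is $(\sum_j\nu_j)$-regular on the closure of this set.

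The proof is in Appendix B. The third row with $d=1$ gives the Burg and Shannon entropies. By the second row, adding an arbitrary convex constraint raises $\nu$ by at most $2n$. So all the reference functions listed in Section 1.3 have $\nu=O(n)$, under any convex constraint.

### 5.2 Convergence rate

**Theorem 5.3** (Regular reference functions). Let Assumption 2.1 hold, and let $h$ be $\nu$-regular on $Q$ with $\nu\ge n$. Then $\psi=th+b$ and $\phi=\psi+q_t$ form a $(2\tau,\nu)$-surrogate. Consequently:

- If $\mu>0$, relRDD attains $\mathbf E[f(\bar x_J)-f_*+\mu D_h(x_*,\bar x_J)]\le2^{-J}\mu R$ with an expected number of queries
$$O\Big(J\Big(\frac\tau\mu+\nu\log2\nu\Big)\Big).$$
- If $\mu=0$, it attains expected error $\epsilon$ with $O(\tau R/\epsilon+\nu\log2\nu)$ expected queries.

The implied constants are absolute.

*Proof.* Condition (S1) follows from the convexity of $h$ and property 1. Condition (S2) follows from property 2, because $tD_h\le D_\psi$.

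For (S3), take $H(x)=I$. Since $\nabla^2\phi\succeq t\nabla^2h$, we have $\operatorname{tr}((\nabla^2\phi)^{-1}\nabla^2f)\le\tau/t$. By Lemma 2.4(1), $\operatorname{tr}\nabla^2f\le1.1\tau/t$ within distance $2r$ of $x$.

Let $B(\zeta)=\nabla f(x+A(\zeta))-\nabla f(x)$. Convexity gives
$$D_f(x+A,x)\le D_f(x+\bar A,x)+\langle B,A-\bar A\rangle .$$
The first term is at most $0.55(\tau/t)\|\bar A\|^2\le2.2(\tau/t)r^4/n$. For the second term we use the Gaussian covariance identity
$$\mathbf E\langle B,A-\bar A\rangle=\int_0^1\mathbf E\,\big\langle DB(\zeta),\,DA\big(\alpha\zeta+\sqrt{1-\alpha^2}\,\zeta'\big)\big\rangle_F\,d\alpha .$$
The operator norm of $DA$ is at most $1.1r/\sqrt n$. Since $\nabla^2f\succeq0$, the nuclear norm of $DB=\nabla^2f\cdot DA$ is at most $(1.1\tau/t)(1.1r/\sqrt n)$. The integral is therefore at most $1.1^3(\tau/t)r^2/n$.

The two terms sum to less than $2(\tau/t)r^2/n$, which is (S3). Theorems 3.5 and 3.6 give the rates. ∎

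## 6 Examples

We compare guarantees on three problems; no numerical experiments are reported. In each case $f=f_0+\mu h$, and counts are queries per halving. The first two problems are examples from [12].

**Poisson linear inverse problem.** Let $f_0(x)=\sum_j(\langle a_j,x\rangle-c_j\log\langle a_j,x\rangle)$ with positive data, and let $h=-\sum_i\log x_i$. Put $C=\sum_jc_j$ and $\pi_{ji}=a_{ji}x_i/\langle a_j,x\rangle$. Then
$$x_i^2\,\partial_{ii}f_0(x)=\sum_jc_j\pi_{ji}^2 .$$
For $n\ge2$ this expression has supremum $C$ and infimum $0$, for every $i$. So all valid parameters in [12] have $v_i\ge C+\mu$ and $w_i\le\mu$. No sampling then gives a guarantee better than $n(1+C/\mu)$, which is that of relGD.

On the other hand $\sum_i\pi_{ji}^2\le1$, so we may take $\tau=C+n\mu$. Theorem 5.3 gives $O(C/\mu+n\log n)$. For $C/\mu=n$ this is $n\log n$ in place of $n^2$.

**D-optimal design.** Let $f_0(x)=-\log\det\sum_ix_ia_ia_i^\top$ on the simplex, where the $a_i$ span $\mathbb R^m$, and keep the same $h$. The simplex is not a box, so relRCD does not apply. Here $x_i^2\partial_{ii}f_0=\Pi_{ii}^2$ for an orthogonal projection $\Pi$ of rank $m$. Hence $\tau=m+n\mu$ is valid. We obtain $O(m/\mu+n\log n)$, against $O(n/\mu+n)$ for relGD.

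**State tomography.** Let $f_0(X)=-\sum_jc_j\log\operatorname{tr}(A_jX)$ with nonzero $A_j\succeq0$, on positive semidefinite matrices of unit trace, and let $h=-\log\det X$. Neither $h$ nor $Q$ is separable. The relative trace of $f_0$ is at most
$$\sum_jc_j\frac{\|X^{1/2}A_jX^{1/2}\|_F^2}{\operatorname{tr}(A_jX)^2}\le C.$$
We obtain $O(C/\mu+n\log n)$, against $O(nC/\mu+n)$ for relGD.

## 7 Conclusions and Extensions

The speedup of randomized mirror descent over relGD does not require separability, and it is governed by the relative trace. Three questions remain open.

- **Irregular reference functions.** We do not know whether the factor $\sqrt{n\log n}$ in Theorem 4.3 is necessary.
- **Coordinate queries.** Our proof uses rotation invariance. We do not know whether partial derivatives alone can attain the rate $\tau/\mu$ when $h$ is separable.
- **Arithmetic cost.** A step factorizes $\nabla^2\phi$ and solves one mirror subproblem. This is cheap for a separable regular $h$ on a box. It is expensive for the log-Laplace surrogate, which is an $n$-dimensional integral.

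## Appendix A: Key Technical Lemma

*Proof of Lemma 2.4.* An SSC function is self-concordant in the usual sense. We use the following facts from [18, Theorems 2.1.1 and 2.4.1]. The conjugate $\phi^*$ is also self-concordant, and $\nabla\phi^*=(\nabla\phi)^{-1}$. For either function, a point at local distance $s<1$ lies in the domain, and its Hessian is between $(1-s)^2$ and $(1-s)^{-2}$ times the Hessian at the center.

Thus $T_x$ is defined on the open unit ball. For $\|z\|\le r$, its Jacobian $J(z)=\nabla^2\phi^*(\nabla\phi(x)+z)$ satisfies $\|J-I\|\le3r$.

*Part 1.* The vector $\xi$ is the projection of $\zeta/\sqrt n$ onto the unit ball, so it is $1/\sqrt n$-Lipschitz in $\zeta$. The bounds on $A$ follow from $\|J\|\le1.03$. Also,
$$D_\phi(x,T_x(z))=D_{\phi^*}(\nabla\phi(x)+z,\nabla\phi(x))\le\tfrac12\cdot1.03\,r^2.$$
The last claim holds because $(1-2r)^{-2}\le1.1$.

*Part 2.* We have $J(z)=H(T_x(z))^{-1}$, so $DJ[e]=-J\,DH[Je]\,J$. By Definition 2.3 this equals $-J^{1/2}MJ^{1/2}$, with $\|M\|_F\le2\|J^{1/2}e\|$. Hence the function $F(z)=\langle e,T_x(z)-x-z\rangle$ satisfies
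$$|\Delta F|=|\operatorname{tr}DJ[e]|\le\|J\|_F\|M\|_F\le3\sqrt n\qquad\text{for }\|z\|\le r.$$
So both functions $\pm F(z)+\frac{3}{2\sqrt n}\|z\|^2$ are subharmonic and vanish at $0$. The law of $\xi$ is rotation invariant, which gives $|\mathbf EF(r\xi)|\le2r^2/\sqrt n$. Since $\mathbf EF(r\xi)=\langle e,\bar A\rangle$, this bounds $\|\bar A\|$.

The map $\zeta\mapsto F(r\xi)$ is $3r^2/\sqrt n$-Lipschitz. By the Gaussian Poincaré inequality its standard deviation is at most $3r^2/\sqrt n$. Hence $\mathbf E|F(r\xi)|\le5r^2/\sqrt n$.

*Part 3.* Clearly $a\le\mathbf E|\zeta_1|\le1$. In the other direction, $a\ge\mathbf E[|\zeta_1|(1+\|\zeta\|^2/n)^{-1/2}]$. Under the Gaussian law reweighted by $|\zeta_1|$, the mean of $\|\zeta\|^2$ is $n+1$. Jensen's inequality gives $a\ge\sqrt{2/\pi}/\sqrt3>0.46$. ∎

## Appendix B: Proofs for Section 5

*Proof of Proposition 5.2.*

**Sums.** Suppose that $H=\sum_jB_j^\top B_j$ and $DH[v]=\sum_jB_j^\top M_jB_j$. Stack the $B_j$ into one matrix and write it as $UH^{1/2}$ with $\|U\|\le1$. Then
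$$DH[v]=H^{1/2}MH^{1/2},\qquad M=U^\top\operatorname{diag}(M_j)\,U,\qquad\|M\|_F^2\le\sum_j\|M_j\|_F^2.\tag{14}$$
So sums of affine compositions of SSC functions are SSC. For the last statement of the proposition, take $b=\sum_jb_j\circ A_j$ and $q_t=\sum_jq_{j,c_jt}\circ A_j$.

**Quadratics.** Take $b=q_t=0$.

**Convex sets.** If the set contains no line, the domain of its support function has interior points. Lemma 4.1 with $h=0$ then shows that $b=2\Lambda_0$ and $q_t=0$ work. This $b$ is the universal barrier of [18], up to scaling and a constant. If the set contains lines, first project along its lineality space.

**Matrix entropies.** Both Hessians have the form
$$W\mapsto\int\operatorname{tr}\big((X+s)^{-1}W(X+s)^{-1}W\big)\,d\omega(s).$$
Here $\omega$ is the unit mass at $0$ for the log-determinant, and Lebesgue measure on $(0,\infty)$ for the von Neumann entropy. By orthogonal invariance, let $X=\operatorname{diag}(x_i)$. Put
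$$H_{ik}=\int\frac{d\omega(s)}{(x_i+s)(x_k+s)},\qquad C_{ijk}=\int\frac{d\omega(s)}{(x_i+s)(x_j+s)(x_k+s)} .$$
The Hessian is $\sum_{i,k}H_{ik}W_{ik}^2$, and its derivative along $V$ is $-2\sum_{i,j,k}C_{ijk}V_{ij}W_{ik}W_{jk}$. By Cauchy–Schwarz,
$$C_{ijk}\le\sqrt{H_{ik}H_{jk}/(x_ix_j)}.$$
So in the variables $\sqrt{H_{ik}}\,W_{ik}$, the derivative has a matrix $M$ with $\|M\|_F^2\le4d\sum_{i,j}V_{ij}^2/(x_ix_j)$.

Take $b=-2d\log\det X$ and $q_t=0$. By (14), the matrix $M$ for $th+b$ satisfies
$$\|M\|_F^2\le8d\sum_{i,j}\frac{V_{ij}^2}{x_ix_j}=4\,\nabla^2b[V,V].$$
Thus $th+b$ is SSC. Also $b(\theta X+(1-\theta)Z)\le b(\theta X)=b(X)+2d^2\log(1/\theta)$.

**Quartic.** Take $b=0$ and $q_t=\frac\alpha2\|x\|^2$ with $\alpha=2\sqrt{td}$. Then $H\succeq(t\|x\|^2+\alpha)I$ and $DH[v]=2t(\langle x,v\rangle I+xv^\top+vx^\top)$. Therefore
$$\|M\|_F\le\frac{6t\sqrt d\,\|x\|\|v\|}{t\|x\|^2+\alpha}\le\frac32\sqrt\alpha\,\|v\|\le2\|H^{1/2}v\| .$$
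Next, $\langle\nabla h(u)-\nabla h(x),u-x\rangle\ge\frac12(\|u\|^2+\|x\|^2)\|u-x\|^2\ge\frac14\|u-x\|^4$. Integrating along the segment gives $D_h(u,x)\ge\|u-x\|^4/16$. Hence
$$D_{q_t}(u,x)=\sqrt{td}\,\|u-x\|^2\le\frac t{16}\|u-x\|^4+4d\le tD_h(u,x)+4d.\qquad∎$$

## Appendix C: Notation Glossary

| Symbol | Meaning | Introduced in |
|---|---|---|
| $\tau$, $\mu$ | relative trace and relative strong convexity | Assumption 2.1 |
| $r$, $\xi$, $T_x$ | step radius, random direction, mirror step | Section 2.2 |
| $\psi$, $\phi$, $\bar\tau$, $\nu$ | surrogate and its parameters | Definition 3.1 |
| $\lambda$, $t$, $\sigma$, $K$, $\gamma$ | parameters of one stage | Algorithm 1 |
| $\Lambda_h$, $c_n$ | log-Laplace transform, norm comparison constant | Section 4.1 |
| $b$, $q_t$ | barrier and correction term | Definition 5.1 |
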